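\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{The Price of Vector Weights:\\ A Sharp Depth--Size Law for Uniform Approximation\\ by Sprecher Networks without an Input Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Sprecher Network} (SN) replaces each weight matrix by one weight vector and two splines, shared by all output channels. It was proposed as a cheap way to build very wide, shallow models. We determine what this sharing costs in high dimension, for SNs with piecewise-linear splines whose first block has no residual connection and no input normalization. Size is the larger of the width and the number of knots.

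We exhibit a one-hidden-layer ReLU network on $[0,1]^n$ with at most $n$ neurons and the following property. For every fixed $L$, the least size of an $L$-block SN that approximates it uniformly, to a fixed error below $1/2$, is $2^{(1+o(1))n/(3L-1)}$. Each additional block thus saves an exponential factor. Polynomial size is possible exactly when $L=\Omega(n/\log n)$. For the $\ell_1$ distance between two binary vectors, SNs of size $2^{o(n/L)}$ are asymptotically no better than a constant, both in the worst case and in mean square. Lateral mixing and residuals in later blocks do not affect these lower bounds.

Conversely, $2(L+D)+4$ blocks and width $\operatorname{poly}(n,1/\varepsilon)\,L\,2^{n/L}$ suffice to $\varepsilon$-approximate any ReLU network with $D$ layers, polynomial size and polynomial Lipschitz constant. This holds even if every spline is frozen to ReLU. We also prove that four such frozen blocks are universal. The exponential cost comes from inputs with tied coordinates, and it disappears for mean error under Lebesgue measure.
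\end{abstract}

\section{Introduction and historical background}
Kolmogorov \cite{kolmogorov} showed that every continuous function on $[0,1]^n$ is a superposition of univariate functions and addition. Sprecher \cite{sprecher} reduced the representation to one monotone inner function, one outer function and one vector of weights:
\begin{equation}\label{eq:sprecher}
f(\mathbf x)=\sum_{q=0}^{2n}\Phi\Bigl(\sum_{i=1}^n\lambda_i\,\phi(x_i+\eta q)+q\Bigr).
\end{equation}

\textbf{Sprecher Networks.} H\"agg, Kohn, Marchetti and Shapiro \cite{sn} turned the summands of \eqref{eq:sprecher} into the channels of a trainable block and composed such blocks. Since all channels share $\lambda$, the parameter count grows linearly in the width. In multilayer perceptrons (MLPs) and Kolmogorov--Arnold Networks (KANs) \cite{kan} it grows quadratically. Their opening experiment trains a network with three hidden layers of width $16384$, an output block, and one-parameter PReLU functions in place of splines.

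\textbf{Can width replace depth?} The central question of \cite{sn} is whether these blocks are an efficient substitute for dense layers. That paper also leaves open when depth helps. Sprecher's theorem answers neither question. It gives no bound on the complexity of $\phi$ and $\Phi$, and it does not apply when they are fixed.

We answer both questions for uniform approximation by the base architecture. The starting point is that on binary inputs the whole first block, however wide, sees only the number $\lambda\cdot\mathbf x$. The rest of the network must recover from this number the bits that it needs. We show that a block of size $S$ can recover about $3\log_2S$ bits and no more. Once the input is recovered, vector weights can do whatever matrix weights can, at polynomial cost.

\textbf{Modern context.} Depth separations for ReLU networks are known for rapidly oscillating targets \cite{telgarsky}. Recently Krishnan and Mossel \cite{km} obtained size--depth trade-offs at all depths for binary inputs and real outputs. Safran \cite{safran} obtained an exponential hierarchy between adjacent depths, on an exponential geometric scale. For Lipschitz, efficiently computable targets, superpolynomial mean-square lower bounds at depth four or more face barriers from circuit complexity \cite{vrps}. For KANs, Ni et al.\ \cite{ni} prove exponential lower bounds for the worst function in a Sobolev ball, and Schmidt-Hieber \cite{sh} discusses the irregularity of outer functions in superpositions. Our hard targets are explicit, and they are trivial for both MLPs and KANs. The lower bounds therefore isolate the effect of sharing $\lambda$.

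Several ingredients are borrowed. Counting pieces and composing triangle waves follow Telgarsky \cite{telgarsky}. Packing data into one real number and extracting its digits is standard \cite{bmm,vys}. Averaging over many shifts, of which at most $n$ fail at any point, descends from \cite{kolmogorov,kurkova}. Our rectangle argument adapts those for threshold circuits \cite{ros}, and the variance bound on large rectangles is in the spirit of work on the gap-Hamming problem \cite{cr,vidick}.

\section{Architecture and overview of results}\label{sec:overview}
A Sprecher block with $d$ channels maps a vector $\mathbf z$ to
\begin{equation}\label{eq:block}
[B(\mathbf z)]_q=\Phi(s_q),\qquad s_q=\sum_i\lambda_i\,\phi(z_i+\eta q)+\alpha q,\qquad q=0,\dots,d-1 .
\end{equation}
An $L$-block SN composes $L$ blocks, each with its own $(\phi,\Phi,\lambda,\eta)$. It then sums the channels of the last block and applies a scalar affine head. An explicit output block is counted as a last block with $d=1$. We write $\sigma(t)=\max(t,0)$ and $\clip(t)=\min(1,\sigma(t))$.

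\begin{definition}[Three classes of networks]\label{def:classes}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item A \emph{plain} SN has $\alpha=1$ and continuous piecewise-linear splines on uniform grids of at most $G$ knots. Each $\phi$ is non-decreasing, has values in $[0,1]$ and is constant outside its grid. Each $\Phi$ is extrapolated linearly.
\item A \emph{ReLU} SN has $\alpha=1$ and $\phi=\Phi=\sigma$ in every block.
\item In an \emph{enhanced} SN of degree $\kappa\ge1$, each spline may be any function that is a polynomial of degree at most $\kappa$ on each of at most $G+1$ intervals partitioning $\R$, where $G\ge1$. The first inner function and $\alpha$ are arbitrary. Lateral mixing is allowed: $s_q$ may be replaced by a linear combination of $s_{q-1},s_q,s_{q+1}$, with indices modulo $d$. Blocks $2,\dots,L$ may add any linear function of their input to their output. Any block may be followed by a channelwise affine map, such as BatchNorm with stored statistics.
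\end{enumerate}
The \emph{width} $N$ is the largest number of channels in a block, and the \emph{size} is $S=\max\{N,G\}$.
\end{definition}

Our constructions lie in classes (i) and (ii). Our lower bounds hold in class (iii), which contains both. Class (iii) excludes a residual in the first block and a normalization of the raw input. A plain SN has at most $n+O(LS)$ parameters.

For $n\ge2$ put $b=\lfloor\log_2n\rfloor$ and $p=\lfloor n/(b+1)\rfloor\le n/\log_2n$. Name $p(b+1)$ of the input coordinates $x_{k,i}$ and $y_k$, where $1\le k\le p$ and $0\le i<b$, and ignore the others. Define
\begin{equation}\label{eq:target}
f_n=\sum_{k=1}^p\sum_{i=0}^{b-1}2^i\,\sigma(x_{k,i}-y_k).
\end{equation}
This MLP has at most $n$ hidden neurons and integer weights of magnitude at most $n$.

\begin{theorem}[Exact exponent at every depth]\label{thm:exact}
Let $n\ge2$, $L\ge1$ and $0<\varepsilon<1/2$. Let $S_L$ be the least size of a plain $L$-block SN $F$ with $|F-f_n|\le\varepsilon$ on $[0,1]^n$. Then, for an absolute constant $C$,
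\[
\tfrac13\,n^{-3/2}\;2^{\frac{n-p}{3L-1}}\;\le\;S_L\;\le\;C\,n^8\varepsilon^{-2}\;2^{\frac{n+p}{3L-1}} .
\]
The lower bound, divided by $\kappa^L$, also holds for enhanced SNs of degree $\kappa$, even if accuracy is required only on $\{0,1\}^n$.
\end{theorem}

For fixed $L$ and $\varepsilon$ this gives $S_L=2^{(1+o(1))n/(3L-1)}$, and neither cubic splines nor the other enhancements change the exponent. For fixed $\varepsilon$ and growing $L$, the size $S_L$ is polynomial in $n$ if and only if $L=\Omega(n/\log n)$.

The next theorem shows that the obstruction does not depend on asking for high accuracy. For $n=2m$ let $H(\mathbf x,\mathbf y)=\frac1m\|\mathbf x-\mathbf y\|_1$. On binary inputs the constant $1/2$ has worst-case error $1/2$ and mean squared error $\Var H$. Set
\begin{equation}\label{eq:Pi}
\Pi=(3N)^L(G+1)^{2L-1}\kappa^{2L^2}\le(3S)^{3L-1}\kappa^{2L^2}.
\end{equation}

\begin{theorem}[No better than a constant]\label{thm:blind}
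Let $F$ be an enhanced $L$-block SN of degree $\kappa$ with $2m$ inputs. Then
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\max_{\{0,1\}^{2m}}|F-H|\ge\frac12-\sqrt{2\ln(4\Pi)/m}$;
\item $\Ex(F-H)^2\ge\bigl(1-C\sqrt{\ln(m\Pi)/m}\,\bigr)\Var H$ for the uniform distribution on $\{0,1\}^{2m}$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

Both square roots tend to zero when $\kappa=1$ and $L\log(2S)=o(n)$. For cubic splines one needs $L=o(\sqrt n)$ in addition. The same statements hold for the quadratic polynomial $\frac1m\|\mathbf x-\mathbf y\|_2^2$, which equals $H$ on binary inputs.

For the converse we treat MLPs and KANs together.

\begin{definition}[Hinge network]
A \emph{hinge layer} is a map whose output coordinates are each a constant plus a sum of \emph{terms} $c\,\sigma(v+e)$, where $v$ is an input coordinate and $c,e\in\R$. A \emph{hinge network} is a composition of hinge layers. Its size is the total number of terms and coordinates.
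\end{definition}

On a compact domain, a linear function $cv$ is a term up to an additive constant. So a ReLU MLP with $D$ affine layers, or a piecewise-linear KAN with $D$ layers, is a hinge network with $D$ layers. Its size is proportional to its parameter count.

\begin{theorem}[Frozen splines suffice]\label{thm:relu}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item ReLU SNs with three hidden blocks of unrestricted width, one output block and an affine head are dense in $C([0,1]^n)$.
\item Let $f$ be a scalar hinge network with $D$ layers and size $W$ that is $\Gamma$-Lipschitz on $([0,1]^n,\|\cdot\|_\infty)$, where $\Gamma\ge1$. Let $L\ge1$, $0<\varepsilon\le1$ and $T=\lceil(n+1)\Gamma/\varepsilon\rceil$. Then some ReLU SN $F$ with $2(L+D)+4$ blocks and width $O(TW+nT^2L\,2^{n/L})$ satisfies $|F-f|\le\varepsilon$ on $[0,1]^n$.
\end{enumerate}
\end{theorem}

Part (a) proves universality of the PReLU family in the scalability experiment of \cite{sn}. By part (b), $O(D+n/\log n)$ blocks of polynomial width approximate every $D$-layer hinge network of polynomial size and Lipschitz constant. By Theorem~\ref{thm:exact}, the term $n/\log n$ cannot be reduced.

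\section{Lower bounds: one linear form}\label{sec:lower}

\subsection{Counting pieces}

\begin{lemma}[Single-index form]\label{lem:index}
Let $F$ be an enhanced SN with first mixing vector $\lambda$. There is a function $g:\R\to\R$ with $F(\xi)=g(\lambda\cdot\xi)$ for all $\xi\in\{0,1\}^n$, and a partition of $\R$ into at most $\Pi$ intervals on each of which $g$ is monotone.
\end{lemma}

\begin{proof}
For $\xi_i\in\{0,1\}$ we have $\phi(\xi_i+\eta q)=\phi(\eta q)+\xi_i\bigl(\phi(1+\eta q)-\phi(\eta q)\bigr)$. So every pre-activation of the first block is an affine function of $u=\lambda\cdot\xi$, before and after lateral mixing. Let $u$ range over $\R$, and let $g(u)$ be the resulting output of the network.

Say that a function has type $(\pi,\Delta)$, with $\Delta\ge1$, if it is a polynomial of degree at most $\Delta$ on each of at most $\pi$ intervals partitioning $\R$. A linear combination of $k$ such functions has type $(k\pi,\Delta)$. A polynomial of degree at most $\Delta$ has at most $\Delta$ intervals of monotonicity, and on each of them the preimage of an interval is an interval. Applying a spline therefore turns type $(\pi,\Delta)$ into type $(\pi\Delta(G+1),\kappa\Delta)$.

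The outputs of block 1 have type $(\pi_1,\kappa)$ with $\pi_1=G+1$. Suppose that those of block $\ell-1$ have type $(\pi_{\ell-1},\kappa^{2\ell-3})$. In block $\ell$, a mixed pre-activation is a constant plus a linear combination of at most $3N$ functions $\phi(z_i+\eta q)$. Hence each output has type $(\pi_\ell,\kappa^{2\ell-1})$, where
\begin{equation}\label{eq:recursion}
\pi_\ell=3N(G+1)^2\kappa^{4\ell-5}\,\pi_{\ell-1}.
\end{equation}
The partition obtained in this way refines those of all the inputs $z_i$, so a residual adds no pieces. Neither does a channelwise affine map. The final sum multiplies the number of pieces by at most $N$. Splitting them into monotone pieces multiplies it by at most $\kappa^{2L-1}$. The total exponent of $\kappa$ is $2L^2-L$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Let the $x_{k,i}$ be binary and set the ignored coordinates to zero. Put $a_k(\mathbf x)=\sum_i2^ix_{k,i}\in\{0,\dots,2^b-1\}$, and let $u(\mathbf x)$ be the contribution of the $x_{k,i}$ to the linear form of Lemma~\ref{lem:index}. If $y_k=0$ and $y_j=1$ for all $j\ne k$, then $f_n=a_k(\mathbf x)$. Hence there are constants $c_1,\dots,c_p$ with
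\begin{equation}\label{eq:readout}
|g(u(\mathbf x)+c_k)-a_k(\mathbf x)|<\tfrac12\qquad\text{for all }\mathbf x\text{ and }k.
\end{equation}
Round $g(u+c_k)$ to the nearest element of $\{0,\dots,2^b-1\}$. The result is a step function of $u$ with at most $2^b\Pi$ intervals. The common refinement over $k$ has at most $p2^b\Pi\le n^2\Pi$ intervals. By \eqref{eq:readout}, the interval containing $u(\mathbf x)$ determines every $a_k(\mathbf x)$, and hence $\mathbf x$. Thus $2^{pb}\le n^2\Pi$.

Since $pb\ge n-p-b$ and $2^b\le n$, we get $\Pi\ge2^{n-p}/n^3$. Now use \eqref{eq:Pi}, together with $3L-1\ge2$ and $2L^2\le L(3L-1)$.
\end{proof}

\begin{corollary}[Sprecher's outer function]
Suppose that the right side of \eqref{eq:sprecher} is within $1/4$ of the quadratic polynomial $\sum_{k,i}2^ix_{k,i}(1-y_k)$ on $[0,1]^n$. Then, whatever $\phi$, $\lambda$ and $\eta$ are, $\Phi$ has total variation at least $2^{n-O(n/\log n)}$.
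\end{corollary}

\begin{proof}
The polynomial equals $f_n$ on binary inputs, so \eqref{eq:readout} holds with error at most $1/4$. Here $g$ is a sum of $2n+1$ compositions of $\Phi$ with affine maps. The $2^{pb}$ numbers $u(\mathbf x)$ are distinct. Between any two consecutive ones, some $g(\cdot+c_k)$ changes by at least $1/2$. Therefore $p(2n+1)\operatorname{TV}(\Phi)\ge(2^{pb}-1)/2$.
\end{proof}

\begin{remark}[A concrete instance]
The largest network of \cite[Table~1]{sn} has $n=64$, $N=2^{14}$, $L=4$ and $G=\kappa=1$. By \eqref{eq:recursion}, each channel of its last block has fewer than $2^{54}$ affine pieces in $u$. Give that block $64$ channels and threshold each at $1/2$. At most $64\cdot2\cdot2^{54}<2^{64}$ patterns then occur on binary inputs. So this network cannot copy all binary inputs with error below $1/2$.
\end{remark}

A first-block residual of low rank only divides the exponent by a corresponding factor.

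\begin{prop}[Low-rank input residuals]\label{prop:rank}
Let $F$ be an enhanced $L$-block SN of degree $1$ and size $S$, to whose first block a linear residual of rank $r$ is added. If $|F-f_n|<1/2$ on $\{0,1\}^n$, then $2^{pb}\le(3n^2S^3)^{2L(r+1)}$. In particular, $(r+1)L\log(nS)=\Omega(n)$.
\end{prop}

\begin{proof}
Run the network on the $p$ settings of $\mathbf y$ used in \eqref{eq:readout}. Everything now depends on $\mathbf x$ only through a linear image $\zeta\in\R^{r+1}$. Subdivide $\R^{r+1}$ in $2L$ stages: one for each spline after the first inner function, and one for the final rounding. On each cell of the previous stage, all arguments of the current stage are affine in $\zeta$. The stage compares them with knots or rounding thresholds, making at most $h=n^2S^3$ comparisons. A family of $h$ affine functions on $\R^{r+1}$ has at most $(2h+1)^{r+1}$ sign patterns. So there are at most $(3h)^{2L(r+1)}$ final cells, and each contains $\zeta(\mathbf x)$ for at most one $\mathbf x$.
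\end{proof}

\subsection{Large rectangles and the \texorpdfstring{$\ell_1$}{l1} distance}
Write the linear form of Lemma~\ref{lem:index} as $\lambda\cdot\mathbf x+\mu\cdot\mathbf y$, with $\mathbf x,\mathbf y\in\{0,1\}^m$. Let $M\le2^m$ be a power of two. Sort the $\mathbf x$ by $\lambda\cdot\mathbf x$, breaking ties arbitrarily, and cut the list into consecutive sets $A_1,\dots,A_M$ of equal size. Define $B_1,\dots,B_M$ from $\mu\cdot\mathbf y$ in the same way.

\begin{lemma}[Constant rectangles]\label{lem:rect}
Let $\gamma$ be a step function on $\R$ with at most $R$ intervals. On each diagonal $i-j=\mathrm{const}$, at most $R-1$ rectangles $A_i\times B_j$ carry more than one value of $\gamma(\lambda\cdot\mathbf x+\mu\cdot\mathbf y)$.
\end{lemma}

\begin{proof}
Every value of the linear form on $A_i\times B_j$ is at most every value on $A_{i+1}\times B_{j+1}$. So the index of the interval containing it never decreases along a diagonal. It increases within every non-constant rectangle.
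\end{proof}

\begin{lemma}[Geometry of large rectangles]\label{lem:geometry}
Let $A,B\subset\{0,1\}^m$ have density $1/M$, where $M\ge2$, and put $\delta=\sqrt{2\ln M/m}$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item On $A\times B$ we have $\min H\le\delta$ and $\max H\ge1-\delta$.
\item If $(\mathbf x,\mathbf y)$ is uniform on $A\times B$, $X=2\mathbf x-\mathbf 1$ and $Y=2\mathbf y-\mathbf 1$, then $\Var\langle X,Y\rangle\ge m-O(\sqrt{m\ln M})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z$ be the Hamming distance to $A$. By the bounded differences inequality \cite{mcdiarmid}, on the uniform cube each of the events $Z\ge\Ex Z+t$ and $Z\le\Ex Z-t$ has probability at most $e^{-2t^2/m}$. Put $t_0=\sqrt{(m/2)\ln M}$. Since $Z=0$ on $A$, we have $\Ex Z\le t_0$. Since $B$ has density $1/M$, we have $\min_BZ\le\Ex Z+t_0\le\delta m$. For the second claim, replace $B$ by $\mathbf 1-B$.

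(b) Let $\Sigma_A$ and $\Sigma_B$ be the covariance matrices of $X$ and $Y$. Conditioning on $Y$ gives
\[
\Var\langle X,Y\rangle\ge\tr(\Sigma_A\,\Ex YY^\top)\ge\tr(\Sigma_A\Sigma_B).
\]
Let $P$ be an orthogonal projection and let $X'$ be uniform on $\{\pm1\}^m$. The Hanson--Wright inequality \cite{rv} gives
\[
\Pr\bigl(\bigl|\|PX'\|^2-\tr P\bigr|>t\bigr)\le2e^{-c\min(t^2/m,\,t)}
\]
for an absolute $c>0$. The deviation never exceeds $m$, so the bound $2e^{-ct^2/m}$ holds for all $t$. Conditioning on $A$ multiplies probabilities by at most $M$. Integrating the tail, we get $\Ex\|PX\|^2\ge\tr P-O(\sqrt{m\ln M})$.

For a unit vector $e$ and $s>0$, Jensen's inequality gives $e^{s\Ex\langle e,X\rangle}\le Me^{s^2/2}$. Hence $\|\Ex X\|^2\le2\ln M\le2\sqrt{m\ln M}$. Combining the two estimates, $\tr(P(I-\Sigma_A))=O(\sqrt{m\ln M})$.

Take $P$ to be the spectral projection of $\Sigma_A$ for the eigenvalues below $1$. Then $Q_A=P(I-\Sigma_A)\succeq0$ has trace $O(\sqrt{m\ln M})$, and $\Sigma_A\succeq I-Q_A\succeq0$. Define $Q_B$ likewise. It follows that
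\[
\tr(\Sigma_A\Sigma_B)\ge\tr\bigl((I-Q_A)(I-Q_B)\bigr)\ge m-\tr Q_A-\tr Q_B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
(a) The indicator of $\{g>1/2\}$ has at most $2\Pi$ intervals. Choose a power of two $M\in[2\Pi,4\Pi)$. If $M>2^m$, the claim is vacuous. Otherwise Lemma~\ref{lem:rect} gives a rectangle $A_i\times B_i$ on which either $F>1/2$ throughout or $F\le1/2$ throughout. Apply Lemma~\ref{lem:geometry}(a) to it.

(b) We have $\langle X,Y\rangle=m(1-2H)$, and this has variance $m$ on the whole cube. Truncate $m(1-2F)$ to $[-m,m]$ and round it to a multiple of $1/m$. This increases its squared distance from $\langle X,Y\rangle$ by at most $2$ at every point. The result is a step function of the linear form with at most $R=3m^2\Pi$ intervals.

Choose a power of two $M\in[2mR,4mR)$. If $M>2^m$, the claim is vacuous for large $C$. Otherwise Lemma~\ref{lem:rect} shows that at most a fraction $2R/M\le1/m$ of the rectangles are non-constant. On each of the others, the mean squared error is at least the conditional variance of $\langle X,Y\rangle$. By Lemma~\ref{lem:geometry}(b),
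\[
4m^2\,\Ex(F-H)^2\ge m-O\bigl(\sqrt{m\ln(m\Pi)}\bigr).
\]
Finally, $\Var H=1/(4m)$.
\end{proof}

\section{Matching the exponent with trainable splines}\label{sec:upper}
Recursion \eqref{eq:recursion} allows three factors of $S$ per block: one from each spline and one from the width. We now attain all three, for many signals in parallel, with uniform knots and a monotone inner spline.

Let $\Lambda(t)=\dist(t,2\Z)$ and $E(t)=1-2\Lambda(t)$. For integers $K$ we have
\begin{equation}\label{eq:fold}
\Lambda(K\Lambda(t))=\Lambda(Kt),\qquad E(K\Lambda(t))=E(Kt),\qquad E(t+1)=-E(t).
\end{equation}
The factor from the width comes from the next identity, a periodic form of the multiplication formula for Euler polynomials.

\begin{lemma}[Shifts multiply frequency]\label{lem:vernier}
For odd $K\ge1$,
\[
\sum_{r=0}^{K-1}(-1)^rE\Bigl(t+\frac rK\Bigr)=\frac{E(Kt)}K,
\qquad
\sum_{r=0}^{K-1}(-1)^r\Lambda\Bigl(t+\frac rK\Bigr)=\frac{\Lambda(Kt)}K+\frac{K-1}{2K}.
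\]
\end{lemma}

\begin{proof}
Use the Fourier series $E(t)=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}k^{-2}\cos(\pi kt)$. For odd $k$, the number $-e^{i\pi k/K}$ is a $K$th root of unity, and it equals $1$ exactly when $K\mid k$. So the alternating sum multiplies the harmonics with $K\mid k$ by $K$ and removes the others. This proves the first identity. The second follows because $\sum_r(-1)^r=1$.
\end{proof}

Fix an integer $T\ge1$ and weights $w_i\ge0$ that are not all zero. For $0\le t<T$ define
\begin{equation}\label{eq:codes}
\rho_t(z)=\clip(Tz-t),\qquad U_t(\mathbf x)=\sum_iw_i\,\rho_t(x_i).
\end{equation}
Call $t$ \emph{good} for $\mathbf x$ if no coordinate of $\mathbf x$ lies in $(t/T,(t+1)/T)$. All but at most $n$ indices $t$ are good. For a good $t$, the vector $(\rho_t(x_i))_i$ is binary, and it equals $(\mathbf 1_{x_i>\tau})_i$ for every $\tau$ in that interval.

\begin{prop}[Sums of triangle waves]\label{prop:waves}
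Let $K\ge3$ be odd. For $0\le j<J$ let $c_j\in\R$, and let $v_j=\gamma_jU_{t_j}+\theta_j$, with $\gamma_j\ge0$, take values in $[0,1]$. Then $\sum_jc_jE(K^{3L-1}v_j)$ is computed exactly on $[0,1]^n$ by a plain $L$-block SN of size $O(JKT)$.
\end{prop}

\begin{proof}
Put $v_j^{(1)}=v_j$ and $v_j^{(\ell+1)}=\Lambda(K^3v_j^{(\ell)})$. Every block has $d=4KJ+2$ channels. For $0\le r<K$, call channel $4Kj+r$ the \emph{main} channel $(j,r)$, and call channel $4Kj+K+r$ its \emph{twin}. These $2K$ channels form \emph{lane} $j$. All remaining channels are \emph{idle}.

Call block $\ell$ \emph{programmable} if the following holds. For any reals $\beta_0,\dots,\beta_{d-1}$, its $\phi,\lambda,\eta$ can be chosen so that, after an invertible affine change of variable common to all channels,
\begin{equation}\label{eq:program}
s_q=Kv_j^{(\ell)}+\beta_q\quad(q\text{ in lane }j),\qquad s_q=e_q(\mathbf x)+\beta_q\quad(q\text{ idle}).
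\end{equation}
Here the $e_q$ are bounded functions that do not depend on $\beta$. The change of variable can be absorbed into $\Phi$ and keeps its grid uniform, so we describe $\Phi$ in the new variable. We also need not normalize $\phi$. Rescaling its range to $[0,1]$, and rescaling $\lambda$ inversely, only adds a common constant to the $s_q$.

\emph{Step 1: block 1 is programmable.} Take $\eta=2$ and $\lambda_i=-w_i$, and put $\bar w=\sum_iw_i$. For $q$ in lane $j$ and $z\in[0,1]$ set
\[
\phi(2q+z)=\frac{q+\delta(\beta_q+K\theta_j)}{\bar w}+\delta K\gamma_j\,\rho_{t_j}(z).
\]
For idle $q$ set $\phi(2q+z)=(q+\delta\beta_q)/\bar w$. Interpolate linearly on the gaps. For small $\delta>0$ this spline is non-decreasing, and it has at most $2dT$ knots, spaced $1/T$ apart. The pre-activations are $-\delta$ times those in \eqref{eq:program}, with $e_q=0$.

\emph{Step 2: the outer spline of a programmable block $\ell<L$.} Give $\Phi$ consecutive integer knots. Reserve $2J$ disjoint windows $[o,o+K+1]$ with $o\in\Z$, two for each lane. On the two windows of lane $j$ put
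\[
\Phi(o+s)=\Lambda(s)-8j\qquad\text{and}\qquad\Phi(o+s)=\Lambda(s)-8j+40J,
\]
respectively. Add a grid interval at the left end on which $\Phi=20J$, and one at the right end on which $\Phi=60J$. Both extrapolations are then constant, and $O(JK)$ knots suffice.

For the main channel $(j,r)$ and its twin choose $\beta_q=o+r/K^2$, where $o$ belongs to the first and second window respectively. They output
\[
z_{j,r}=\Lambda\bigl(Kv_j^{(\ell)}+r/K^2\bigr)-8j\qquad\text{and}\qquad z_{j,r}+40J.
\]
Choose the other $\beta_q$ so that the last channel stays to the right of the grid and all other idle channels stay to its left. The last two channels then output the constants $20J$ and $60J$.

\emph{Step 3: block $\ell+1$ is programmable.} Take $\eta=2/K$. Then $z_{j,r}+\eta q\in[-8J,10J]$ and $20J+\eta q\in[20J,29J]$ for all $q$. Let $\psi$ be the piecewise-linear function with knots in $K^{-1}\Z$ defined as follows. It equals $\Lambda(Ks)$ for $s\in[0,6]$. Its values at the knots $20J+\eta q$ are chosen below. It vanishes at all other knots, and hence outside $[0,30J]$.

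On $[-8J,70J]$ put $\phi(s)=C_0s+\psi(s)$, with $C_0$ so large that $\phi$ is increasing. This spline has $O(JK)$ knots. If $z$ is one of the $z_{j,r}$ or the constant $20J$, then
\[
\phi(z+\eta q)-\phi(z+40J+\eta q)=\psi(z+\eta q)-40JC_0 .
\]
Give the main channel $(j,r)$ the weight $(-1)^rK^2$ and its twin the opposite weight. Give the last two channels the weights $1$ and $-1$, and the remaining channels the weight $0$. Up to a constant independent of $q$,
\[
s_q=K^2\sum_{j,r}(-1)^r\psi(z_{j,r}+\eta q)+\psi(20J+\eta q)+q .
\]
Let $q=4Kj'+r'$ with $0\le r'<2K$. Then $z_{j,r}+\eta q\in8(j'-j)+[0,5)$, so only $j=j'$ contributes to the double sum. Moreover $2r'/K$ is a period of $\Lambda(K\,\cdot)$. By \eqref{eq:fold} and Lemma~\ref{lem:vernier}, the first summand of $s_q$ equals
\[
K^2\sum_r(-1)^r\Lambda\bigl(K^2v_{j'}^{(\ell)}+r/K\bigr)=Kv_{j'}^{(\ell+1)}+\tfrac12K(K-1).
\]
For idle $q$ it is a bounded function that does not depend on the free values $\psi(20J+\eta q)$. Choosing these values gives \eqref{eq:program}.

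\emph{Step 4: the last outer spline.} Use $J$ windows $[o,o+K+2]$, with $\Phi(o+s)=Kc_jE(s)$ on the window of lane $j$. Let $\Phi=0$ on both end intervals of the grid. For the main channel $(j,r)$ choose $\beta_q=o+r/K+(r\bmod2)$, and send all other channels outside the grid. By \eqref{eq:fold} and Lemma~\ref{lem:vernier}, the channels sum to
\[
\sum_jKc_j\sum_r(-1)^rE\bigl(Kv_j^{(L)}+r/K\bigr)=\sum_jc_jE\bigl(K^2v_j^{(L)}\bigr)=\sum_jc_jE\bigl(K^{3L-1}v_j\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
Let $B=2^{b+2}$. In \eqref{eq:codes}, give $x_{k,i}$ the weight $2^iB^{k-1}$, give $y_k$ the weight $2^bB^{k-1}$, and give the ignored coordinates the weight $0$. For a binary input, the weighted sum is $U=\sum_ke_kB^{k-1}$, where $e_k=a_k+2^by_k\in\{0,\dots,B/2-1\}$. Since $(B/2-1)/(B-1)<1/2$,
\[
U/B^{k-1}\in e_k+[0,\tfrac12)+B\Z .
\]
Let $\Theta$ be the piecewise-linear function with knots in $\frac12\Z$ such that $\Theta(s+B/2)=-\Theta(s)$ and, for integers $e$,
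\[
\Theta(e)=\Theta(e+\tfrac12)=\begin{cases}e,&0\le e<2^b,\\0,&2^b\le e<B/2.\end{cases}
\]
Then $g(U)=\sum_k\Theta(U/B^{k-1})$ equals $f_n$ on binary inputs, and $|g|\le n^2$ everywhere.

Put $F=\frac1T\sum_{t<T}g(U_t)$. The identity $\sigma(x-y)=\int_0^1\sigma(\mathbf 1_{x>\tau}-\mathbf 1_{y>\tau})\,d\tau$ shows that $f_n$ is the Lov\'asz extension \cite{lovasz} of its binary values:
\[
f_n(\mathbf z)=\int_0^1f_n\bigl((\mathbf 1_{z_i>\tau})_i\bigr)\,d\tau .
\]
For a good $t$, the integral over $(t/T,(t+1)/T)$ is exactly $g(U_t)/T$. Each of the at most $n$ other indices contributes an error of at most $2n^2/T$. So $|F-f_n|\le\varepsilon$ for $T=\lceil2n^3/\varepsilon\rceil$.

It remains to realize $F$. The piecewise-linear functions with knots in $\frac12\Z$ and antiperiod $B/2$ form a space of dimension $B$. The functions $E((2s+i)/B)$, $0\le i<B$, lie in this space and have disjoint sets of kinks, so they are a basis. Hence $F$ is a linear combination of the $J=TpB$ functions
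\[
E\bigl(2U_t/B^k+i/B\bigr).
\]
Their arguments lie in $[0,B^p]$, because $0\le U_t<B^p/2$. Let $K\ge3$ be the least odd integer with $K^{3L-1}\ge B^p$, and divide each argument by $K^{3L-1}$. Proposition~\ref{prop:waves} realizes $F$ with size $O(T^2pBK)$. Finally, $pB\le4n^2$ and $B^p\le2^{n+p}$.
\end{proof}

\section{Frozen splines and the simulation of dense networks}\label{sec:relu}
A ReLU block has no trainable biases, and all its channels use the same weights. We overcome both restrictions by adding large offsets to the signals. The shift $\eta q$ then determines which channels can read each signal.

Fix $T\ge2$ and weights $w_i\ge0$, and put $u_t=\sum_iw_i\,\sigma(x_i-t/T)$ for $0\le t\le T$. On the cube we have $u_T=0$ and $U_t=T(u_t-u_{t+1})$. Write $\mathbf u=(u_1,\dots,u_{T-1})$.

\begin{lemma}[Three blocks give a dense layer]\label{lem:three}
Let $A_0,\dots,A_{k-1}$ be affine functions of $\mathbf u$. Three ReLU blocks of widths $T+1$, $2kT+1$ and $k$ can output $\sigma(A_0),\dots,\sigma(A_{k-1})$ on $[0,1]^n$.
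\end{lemma}

\begin{proof}
Let $M=2k$. In block 1 take $\eta=-1/T$ and $\lambda_i=\delta w_i$, with $\delta>0$ so small that $\delta u_t\le1/M$ for all $t$. The outputs are $t+\delta u_t$ for $0\le t\le T$.

In block 2 take $\eta=-1/M$ and weights $\mu_0=0,\mu_1,\dots,\mu_T$. If $M(t-1)<r\le Mt$, then exactly the inputs with index at least $t$ contribute to channel $r$. Thus
\[
s_r=\Psi(r/M)+\delta V_t,\qquad\Psi(\theta)=M\theta+\sum_{j=1}^T\mu_j\,\sigma(j-\theta),\qquad V_t=\sum_{j\ge t}\mu_ju_j .
\]
We have $\Psi(T)=MT$. Choose $\mu_T,\dots,\mu_1$ in turn so that $\Psi(T-1),\Psi(T-2),\dots,\Psi(0)$ equal $0,MT,0,MT,\dots$. For $1\le t<T$, the weight $\mu_t$ is the jump of $\Psi'$ at $t$, which is nonzero. Hence every $u_t$ with $1\le t<T$ is a linear combination of $V_1,\dots,V_{T-1}$. Also $V_T=0$.

Shrink $\delta$ so that $\delta|V_t|\le T$ for all $t$. On each interval $[t-1,t]$, the values $\Psi(r/M)$ run through the multiples of $T$ in $[0,MT]$. So for all $1\le t\le T$ and $0\le j<k$, some channel of block 2 outputs
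\[
(2j+1)T+\delta V_t\in[2jT,(2j+2)T].
\]
In block 3 give that channel the weight $\nu_{j,t}$, give all other channels the weight $0$, and take $\eta=-2T$. Then
\[
s_q=q+\sum_{j\ge q}\sum_{t=1}^T\nu_{j,t}\bigl((2j-2q+1)T+\delta V_t\bigr).
\]
For $q=k-1,\dots,0$ in turn, choose $\nu_{q,1},\dots,\nu_{q,T-1}$ to match the linear part of $A_q$. Then choose $\nu_{q,T}$ to match its constant term.
\end{proof}

\begin{lemma}[Two blocks per hinge layer]\label{lem:simulate}
Consider a scalar hinge network with $D'$ layers and size $W'$ whose inputs are affine functions of $\mathbf u$. It is computed exactly on $[0,1]^n$ by a ReLU SN with $2D'+2$ blocks and width $O(TW')$.
\end{lemma}

\begin{proof}
Consider a finite list of continuous functions $v_i$ on the cube, with repetitions and zeros allowed. Call it \emph{available after $\ell$ blocks} if, whenever constants $\beta_i$ satisfy $v_i+\beta_i\ge0$ on the cube, some $\ell$ ReLU blocks have the functions $v_i+\beta_i$ among their outputs. By Lemma~\ref{lem:three}, any list of affine functions of $\mathbf u$ is available after three blocks.

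Suppose that functions $o_1,\dots,o_k$ are built from constants by \emph{operations} of two kinds. The first kind adds $c\,\sigma(v+e)$ to one $o_q$. The second adds $cv$ to each of $o_{q_1},\dots,o_{q_2}$. Suppose also that a list containing $k$ zeros, and two copies of $v$ for each operation, is available. We claim that one further block, with channels $0,\dots,k$, makes $o_1,\dots,o_k$ available.

Choose $R$ with $|v|<R/2$ and $|v+e|<R/2$ for all operations, and take $\eta=-R$. Choose the offsets and weights of the inputs as follows.
\begin{itemize}[nosep]
\item For the first kind use the inputs $Rq+v+e$ and $R(q-\frac12)+v+e$, with weights $c$ and $-c$. Together they contribute $0$ to $s_{q'}$ for $q'>q$, exactly $c\,\sigma(v+e)$ for $q'=q$, and a constant for $q'<q$.
\item For the second kind use $R(q_2+\frac12)+v$ and $R(q_1-\frac12)+v$, with weights $c$ and $-c$. They contribute $cv$ plus a constant for $q_1\le q'\le q_2$, and a constant otherwise.
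\item Turn the zeros into the constants $R(q+\frac12)$, $1\le q\le k$, with weights $\nu_q$. They contribute $R\sum_{q\ge q'}\nu_q(q-q'+\frac12)$ to $s_{q'}$. This system is triangular, so the constant terms of $s_1,\dots,s_k$ can be prescribed.
\end{itemize}
All these inputs are nonnegative, as availability requires. We obtain $s_q=o_q+\beta_q$ for any desired $\beta_q$, and the outer ReLU has no effect when these are nonnegative. This proves the claim. Note that channel $0$ is constant.

Block $2j+2$ now computes two copies of each output of hinge layer $j$, by operations of the first kind. For this it needs four copies of $v$ for each term of that layer. Block 3 supplies them when $j=1$. When $j>1$, block $2j+1$ supplies them, using one operation of the second kind for each coordinate. The last block computes a single copy of the scalar output, and the affine head removes the constants.

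Each block from the third onward outputs its own copies, together with one zero for each required output of the next block. Counting backward, every such list has length $O(W')$. By Lemma~\ref{lem:three}, block 2 has width $O(TW')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Take $w_i=2^{i-1}$, so that $0\le U_t\le2^n-1$. For $U\in\R$ define
\[
Y_i(U)=\frac{U+1/2}{2^{i-1}}+\frac12,\qquad
\chi_i(U)=\clip\Bigl(\tfrac12+2^n\bigl(\tfrac12-\Lambda(Y_i(U))\bigr)\Bigr).
\]
Let $U$ be an integer. If its binary digit of weight $2^{i-1}$ is $0$, then $\Lambda(Y_i(U))\ge\frac12+2^{-i}$. If the digit is $1$, then $\Lambda(Y_i(U))\le\frac12-2^{-i}$. So $\chi_i(U)$ is that digit, and $\chi_i(U_t)=\rho_t(x_i)$ for every good $t$. Since $x_i=\frac1T\sum_{t=0}^{T-1}\rho_t(x_i)$, the function
\[
\hat x_i(\mathbf u)=\frac1T\sum_{t=1}^{T-1}\chi_i(U_t)\in[0,1]
\]
satisfies $|\hat x_i-x_i|\le(n+1)/T$ on the whole cube.

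(a) Let $f$ be continuous. For large $T$, the function $f(\hat{\mathbf x}(\mathbf u))$ is uniformly close to $f(\mathbf x)$. It is continuous in $\mathbf u$, and $\mathbf u$ ranges over a compact set. By the classical theorem that one-hidden-layer ReLU networks are dense on compact sets \cite{leshno}, it is uniformly close to some $\sum_jc_j\sigma(A_j(\mathbf u))$. Lemma~\ref{lem:three} provides the $\sigma(A_j)$ and a constant channel. The output block forms the sum plus a constant large enough to make it positive. The affine head subtracts that constant.

(b) Let $K=\lceil2^{n/L}\rceil$. Each $Y_i(U_t)/K^L$ is an affine function of $\mathbf u$ with values in $[0,1]$. By \eqref{eq:fold}, applying $v\mapsto\Lambda(Kv)$ to it $L$ times gives $\Lambda(Y_i(U_t))$. On $[0,1]$ this map is a sum of $K$ terms. One more hinge layer clips and averages.

Thus $f(\hat{\mathbf x})$ is a hinge network with $L+1+D$ layers and size $W+O(nTLK)$, whose inputs are affine in $\mathbf u$. Its distance from $f$ is at most $\Gamma(n+1)/T\le\varepsilon$. Apply Lemma~\ref{lem:simulate}.
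\end{proof}

The exponential factor is the cost of separating coordinates with equal or nearly equal values. It vanishes when such inputs may be neglected.

\begin{prop}[Inputs without ties]\label{prop:lebesgue}
Let $f$ be as in Theorem~\ref{thm:relu}(b), and let $T\ge4$ be any integer. Some ReLU SN $F$ with $2D+6$ blocks and width $O(TW+nT^2)$ satisfies $\int_{[0,1]^n}|F-f|\,d\mathbf x=O(\Gamma n^2/T)$.
\end{prop}

\begin{proof}
Take $w_i=i$. Put $\Delta_t=U_{t-1}-U_{t+1}$ for $2\le t\le T-2$, and let $\theta_i$ be the fractional part of $Tx_i$. Outside a set of measure $O(n^2/T)$, three conditions hold. The coordinates lie in $[2/T,1-1/T)$. They are pairwise more than $3/T$ apart. Each $i\theta_i$ is at least $1/T$ from $\Z$.

At such a point, $\Delta_t=i$ for $t=\lfloor Tx_i\rfloor$. At the two neighboring indices, when they are in range, $\Delta_t$ equals $i(1-\theta_i)$ and $i\theta_i$. All other $\Delta_t$ vanish. Hence
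\[
\hat x_i=\clip\Bigl(\sum_t\frac tT\,\sigma\bigl(1-T|\Delta_t-i|\bigr)\Bigr)
\]
equals $\lfloor Tx_i\rfloor/T$ there. The map $\hat{\mathbf x}$ is a two-layer hinge network of size $O(nT)$ in the $\Delta_t$. The error $|f(\hat{\mathbf x})-f(\mathbf x)|$ is at most $\Gamma/T$ outside the exceptional set and at most $\Gamma$ on it. Apply Lemma~\ref{lem:simulate}.
\end{proof}

\section{Limitations and future work}
The lower bounds concern uniform error, or mean error on binary data. Proposition~\ref{prop:lebesgue} shows that they fail for mean error under Lebesgue measure. They also require the first block to read the raw input without a residual. Proposition~\ref{prop:rank} covers low-rank residuals with piecewise-linear splines, and we prove nothing for full-rank ones. Size includes the width of a summed last block, which costs computation but no parameters.

The exact exponent $1/(3L-1)$ is proved for $f_n$ with trainable splines. For $H$, and for ReLU SNs, our results determine the exponent only up to a constant factor and once $L$ is large enough. For cubic splines the factor $\kappa^{2L^2}$ leaves a gap between depths $\sqrt n$ and $n/\log n$. We do not know whether fewer than four ReLU blocks can be universal. Finally, the constructions use exact arithmetic and weights of exponentially different magnitudes, and they say nothing about training.

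\section{Conclusion}
Without an input residual, a Sprecher Network compresses a binary input into one number. With piecewise-linear splines, a block of size $S$ can then unpack about $3\log_2S$ of its bits. For uniform approximation this makes depth indispensable: polynomial size can require order $n/\log n$ blocks, even for a target that is a tiny shallow MLP. For Lipschitz ReLU networks of polynomial size, this many extra blocks also suffice, with vector weights and no trainable spline. The analysis suggests that a shallow SN for high-dimensional data with many repeated values should be given a high-rank residual in its first block.

\end{document}
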